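# Upper semi-continuity of every order and the $R_0$-condition in the extended homogeneous complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a solution map upper semi-continuous of order $\theta$ if, for every $\varepsilon>0$, each solution $x$ of a sufficiently close problem lies within $\varepsilon(1+\|x\|)^\theta$ of the original solution set. For the extended homogeneous complementarity problem with $n\ge2$ unknowns and all data perturbed, we find all points of upper semi-continuity, both in the usual sense and of each order $\theta\ge0$. Unless every vector solves the problem with zero constant term, the $R_0$-condition is equivalent to upper semi-continuity of any order $\theta<1$ at any one constant term. No solution set is assumed to be bounded. At the critical order $\theta=1$, required at all constant terms, we give the exact threshold for the equivalence to hold in the classes of linear, analytic and smooth data, and for every modulus of continuity. The same thresholds answer a question of R. Hu on the existence of a bounded solution set.

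**AMS subject classifications:** 90C33, 90C31

**Key words:** extended complementarity problem, solution map, upper semi-continuity, $R_0$-condition, transversal number, space-filling map

## 1. Introduction

The link between the $R_0$-condition and the stability of solutions was first found for the linear complementarity problem. Jansen and Tijs [10] proved that the solution map is upper semi-continuous whenever the matrix is an $R_0$-matrix. Oettli and Yen [11] showed that this property characterizes $R_0$-matrices. They also studied the individual points of upper semi-continuity and extended part of their results to homogeneous problems. Fang and Huang [4, 5, 6] treated horizontal, vertical and mixed problems.

Hu [9] considered a homogeneous version of the extended problem of De Schutter and De Moor [2], with solution sets $\Psi(H,b)$. By the main theorem of [9], the $R_0$-condition implies upper semi-continuity at $(H,b)$ for all $b$, and it follows from upper semi-continuity at one $(H,b)$ *for which $\Psi(H,b)$ is bounded*. Hu asked whether such a $b$ exists, and gave a sufficient condition for linear $H$. The later converse theorems of Hieu for tensor problems [7, Proposition 5.2] and polynomial problems [8, Theorem 3.2] also assume a bounded solution set.

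For unbounded sets the usual upper semi-continuity is very restrictive, and it is natural to allow an error that grows with the solution. In this paper we allow the error $\varepsilon(1+\|x\|)^\theta$. The order $\theta=0$ is Hausdorff upper semi-continuity. The order $\theta=1$ is a relative error, in the spirit of Robinson's estimates for linear systems [12] and of cosmic convergence [13]. We improve Hu's theorem in three steps.

First, we give necessary and sufficient conditions at each point for the usual notion and for every order (Theorem 1). Rows with zero constant term, such as the constraints $x\ge0$, may be left unperturbed.

Second, we remove the boundedness assumption and weaken the continuity assumption at the same time (Theorems 2 and 3). Suppose that $n\ge2$, all rows are perturbed and $\Psi(H,0)\ne R^n$. Then upper semi-continuity of some order $\theta<1$ at a single, arbitrary $b$ implies the $R_0$-condition.

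Third, we show that the order $\theta=1$ is critical (Theorem 4). Again let $n\geq2$ and let all rows be perturbed. Let $\tau$ be the least number of indices needed to meet every complementarity block. Then upper semi-continuity of order one at all $b$ characterizes the $R_0$-condition

- among linear maps, or among analytic maps, exactly when $\tau\ge n$;
- among $C^\infty$ maps exactly when $\tau\ge n+1$;
- among $\alpha$-Hölder maps exactly when $\alpha(\tau-1)>n-1$.

Regularity is meant on the unit sphere. Hu's question has a positive answer throughout each class under exactly the same condition. The Hölder endpoint relies on the sharp space-filling maps of Badger and Palmer [1] and Shchepin [14], which build on work of Stong [15].

## 2. Extended homogeneous complementarity problem

Fix nonempty sets $\phi_1,\dots,\phi_m\subset\{1,\dots,p\}$, $m\geq1$, and numbers $\rho_1,\dots,\rho_p>0$. Vector norms are Euclidean, and $S$ is the unit sphere of $R^n$. Put
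$$C=\{w\in R^p_+:\ \min_{i\in\phi_j}w_i=0,\ j=1,\dots,m\},\qquad D_t=\operatorname{diag}(t^{\rho_1},\dots,t^{\rho_p}).$$
The set $C$ is closed, and $D_tC=C$ for $t>0$. As in [9], let $\mathcal H$ be the space of continuous maps $H:R^n\to R^p$ with $H(tx)=D_tH(x)$ for $t>0$, normed by $\|H\|=\max_{u\in S}\|H(u)\|$. The extended homogeneous complementarity problem is
$$EHCP(H,b)\qquad\text{find }x\in R^n\text{ such that }H(x)-b\in C.$$
Its solution set is $\Psi(H,b)$. The map $H$ satisfies the *$R_0$-condition* if $\Psi(H,0)=\{0\}$.

**Definition 1.** *A transversal is a set $J\subset\{1,\dots,p\}$ that meets every $\phi_j$. The least cardinality of a transversal is denoted by $\tau$.*

Thus $w\in C$ if and only if $w\ge0$ and $\{i:w_i=0\}$ is a transversal. If the sets $\phi_j$ are pairwise disjoint, then $\tau=m$.

Let $P\subset\{1,\dots,p\}$ be the nonempty set of rows to be perturbed, and let $R^P=\{c\in R^p:c_i=0\text{ for }i\notin P\}$.

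**Definition 2.** *A perturbation space for $P$ is a linear subspace $\mathcal L\subset\mathcal H$ such that $\{G(u):G\in\mathcal L\}=R^P$ for every $u\in S$.*

**Remark 1.** The following are perturbation spaces:

- all maps in $\mathcal H$ with values in $R^P$;
- the polynomial ones among them, if the $\rho_i$ are integers (use $G_i(x)=c_i\langle u,x\rangle^{\rho_i}$);
- the maps $G_i(x)=c_i\|x\|^{\rho_i}$ with $c\in R^P$.

In [9], $P=\{1,\dots,p\}$ and $\mathcal L$ is $\mathcal H$ or the space of matrices. The classical problem $0\le x\perp F(x)+q\ge0$ corresponds to $H(x)=(F(x),x)$, $b=(-q,0)$, $\phi_j=\{j,n+j\}$ and $P=\{1,\dots,n\}$.

From now on a perturbation space $\mathcal L$ for $P$ is fixed, $H\in\mathcal H$ and $b\in R^P$. Put $d(x)=\operatorname{dist}(x,\Psi(H,b))$, with $d\equiv\infty$ if $\Psi(H,b)=\emptyset$. A supremum over the empty set is $0$. For $\delta>0$ let
$$W_\delta=\bigcup\{\Psi(H+G,b+c):\ G\in\mathcal L,\ c\in R^P,\ \|G\|\le\delta,\ \|c\|\le\delta\},$$
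and let $W^0_\delta$ be the same union with $c=0$.

**Definition 3.** *The map $\Psi$ is upper semi-continuous at $(H,b)$ if every open set containing $\Psi(H,b)$ contains some $W_\delta$. For $\theta\ge0$, it is upper semi-continuous of order $\theta$ at $(H,b)$ if the quantity*
$$\kappa_\theta(H,b)=\inf_{\delta>0}\ \sup_{x\in W_\delta}\frac{d(x)}{(1+\|x\|)^\theta}$$
*is zero.*

The first notion is the one used in [9]. It implies order $0$, as the open sets $\{d<\varepsilon\}$ show. Each order implies all larger orders.

We shall work with the sets of directions
$$Z=\Psi(H,0)\cap S,\qquad Z_\eta=\{u\in S:\ H(u)+c\in C\text{ for some }c\in R^P,\ \|c\|\le\eta\}.$$
The $R_0$-condition says that $Z=\emptyset$. The sets $Z_\eta$ are compact and decrease to $Z$ as $\eta\downarrow0$. Hence every open set containing $Z$ contains some $Z_\eta$. In particular, if $Z=\emptyset$, then $Z_\eta=\emptyset$ for small $\eta$.

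Finally, let $I(u)=\{i:H_i(u)=0\}$ and
$$E=\{u\in Z:\ b_i\le0\text{ for all }i\in I(u),\text{ and }\{i\in I(u):b_i=0\}\text{ is a transversal}\}.$$
The number $H_i(tu)-b_i$ equals $-b_i$ if $i\in I(u)$. Otherwise it has the sign of $H_i(u)$ for large $t$. Therefore, for each $u\in S$ and all sufficiently large $t$ (depending on $u$),
$$tu\in\Psi(H,b)\iff u\in E.\tag{1}$$

## 3. Main results

We first locate the solutions of nearby problems. The normalization in (b) and the perturbation along a ray in (c) are uniform versions of devices used in [11, 9].

**Proposition 1.**

*(a) For every open $\Omega\supset\Psi(H,b)$ and every $T>0$, there is $\delta>0$ such that all $x\in W_\delta$ with $\|x\|\le T$ belong to $\Omega$.*

*(b) For every $\eta>0$ there are $\delta,T>0$ such that $x/\|x\|\in Z_\eta$ whenever $x\in W_\delta$ and $\|x\|\ge T$.*

*(c) For every $\delta>0$ there are $\eta,T>0$ such that $tu\in W^0_\delta$ whenever $u\in Z_\eta$ and $t\ge T$.*

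*(d) Let $u\in S$ and $d(tu)=o(t)$ as $t\to\infty$. Then $u\in Z$, and there are points $t_ku^k\in\Psi(H,b)$ with $t_k\to\infty$, $u^k\in S$ and $u^k\to u$.*

**Proof.** (a) Otherwise there is a bounded sequence $x^k\notin\Omega$ with $H(x^k)+G^k(x^k)-b-c^k\in C$, where $G^k\to0$ and $c^k\to0$. We have $|G^k_i(x^k)|\le\|G^k\|\|x^k\|^{\rho_i}\to0$. So a cluster point of $x^k$ lies in $\Psi(H,b)\setminus\Omega$, which is impossible.

(b) Let $tu\in\Psi(H+G,b+c)$ with $u\in S$ and $G,c$ as in the definition of $W_\delta$. Applying $D_{1/t}$ gives
$$H(u)+\big[G(u)-D_{1/t}(b+c)\big]\in C.$$
The vector in brackets lies in $R^P$. For $t\ge1$ its norm is at most $\delta+t^{-\min_i\rho_i}(\|b\|+\delta)$. Take $\delta=\eta/2$ and $T$ large.

(c) We claim that there is $\gamma>0$ such that, for all $u\in S$ and $c\in R^P$, some $G\in\mathcal L$ satisfies $G(u)=c$ and $\|G\|\le\gamma\|c\|$. Given $v\in S$, choose $G^i\in\mathcal L$, $i\in P$, so that the vectors $G^i(v)$ form the standard basis of $R^P$. For $u$ near $v$, the operator on $R^P$ with columns $G^i(u)$ has an inverse of norm at most $2$. This proves the claim near $v$, and compactness gives it on $S$.

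Now let $u\in Z_\eta$, with $H(u)+c\in C$, $c\in R^P$ and $\|c\|\le\eta$. Choose $G$ as in the claim with $G(u)=c+D_{1/t}b$. Then
$$(H+G)(tu)-b=D_t(H(u)+c)\in C.$$
Moreover, $\|G\|\le\gamma(\eta+\|D_{1/t}b\|)\le\delta$ if $\eta=\delta/(2\gamma)$ and $t$ is large.

(d) There are $x^k\in\Psi(H,b)$ with $\|x^k-ku\|=o(k)$. For large $k$ put $t_k=\|x^k\|$ and $u^k=x^k/t_k$. Then $t_k\to\infty$ and $u^k\to u$. By (b), the sequence $u^k$ is eventually in each $Z_\eta$. Hence $u\in Z$. □

**Proposition 2.** *For every $\theta\ge0$,*
$$\kappa_\theta(H,b)=\inf_{\eta>0}\ \limsup_{t\to\infty}\ \sup_{u\in Z_\eta}\frac{d(tu)}{t^\theta}.\tag{2}$$
*The value of $\kappa_\theta(H,b)$ is unchanged if $W_\delta$ is replaced by $W_\delta^0$.*

**Proof.** Let $\lambda$ be the right-hand side of (2), and let $\kappa^0$ be the value obtained with $W^0_\delta$. Proposition 1(c) gives $\lambda\le\kappa^0$, and clearly $\kappa^0\le\kappa_\theta(H,b)$.

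Let $a>\lambda$. There is $\eta>0$ such that $\sup_{u\in Z_\eta}d(tu)\le at^\theta$ for all large $t$. By Proposition 1(b), there are $\delta,T$ such that $d(x)\le a\|x\|^\theta$ for all $x\in W_\delta$ with $\|x\|\ge T$. By Proposition 1(a) with $\Omega=\{d<a\}$, we can decrease $\delta$ so that $d(x)<a$ for the remaining $x\in W_\delta$. Thus $\kappa_\theta(H,b)\le a$. □

The next proposition explains why all orders below one behave alike.

**Proposition 3.** *If $\kappa_\theta(H,b)<\infty$ for some $\theta\in[0,1)$, then $Z_\eta=Z$ for all small $\eta$, and $E$ is dense in $Z$.*

**Proof.** By (2), there is $\eta>0$ such that $d(tu)=O(t^\theta)=o(t)$ for every $u\in Z_\eta$. Proposition 1(d) gives $Z_\eta=Z$.

Let $U$ be a nonempty relatively open subset of $Z$. Choose $u\in U$ for which $I(u)$ has the fewest elements, and take $t_ku^k\in\Psi(H,b)$ as in Proposition 1(d). For large $k$, Proposition 1(b) gives $u^k\in Z_\eta=Z$, and so $u^k\in U$. For large $k$ we also have $I(u^k)\subset I(u)$ by continuity, hence $I(u^k)=I(u)$ by the choice of $u$.

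Consider $w^k=H(t_ku^k)-b\in C$. For $i\in I(u)$ we have $w^k_i=-b_i$ when $k$ is large. For $i\notin I(u)$ we have $H_i(u)>0$, so $w_i^k\to+\infty$. It follows that $u\in E$. □

**Theorem 1.** *Let $H\in\mathcal H$ and $b\in R^P$. At $(H,b)$, the map $\Psi$ is*

*(i) upper semi-continuous if and only if $Z_\eta\subset E$ for some $\eta>0$;*

*(ii) upper semi-continuous of order $\theta\in[0,1)$ if and only if $Z_\eta=Z$ for some $\eta>0$ and $\sup_{u\in Z}d(tu)=o(t^\theta)$ as $t\to\infty$;*

*(iii) upper semi-continuous of order $1$ if and only if $d(tu)=o(t)$ for every $u\in Z$; more precisely,*
$$\kappa_1(H,b)=\sup_{u\in Z}\ \limsup_{t\to\infty}\frac{d(tu)}t;\tag{3}$$

*(iv) upper semi-continuous of order $\theta>1$ if and only if $Z=\emptyset$ or $\Psi(H,b)\ne\emptyset$.*

*The same criteria hold if $b$ is kept fixed and only $H$ is perturbed.*

**Proof.** (i) Suppose that no $Z_\eta$ is contained in $E$. By Proposition 1(c) and (1), for each $k$ there is $x^k\in W^0_{1/k}\setminus\Psi(H,b)$ with $\|x^k\|\ge k$. We use the standard device of deleting this sequence (cf. [3]). The set $R^n\setminus\{x^1,x^2,\dots\}$ is open and contains $\Psi(H,b)$, but it contains no $W^0_\delta$.

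Conversely, let $Z_\eta\subset E$, so that $Z_\eta=Z=E$. If $b_i>0$, then $H_i$ is positive on the compact set $Z$, hence bounded away from zero there. If $b_i\le0$, then $H_i(tu)-b_i\ge0$ for all $u\in Z$ and $t>0$. Also, for $u\in Z$ the vector $H(tu)-b$ vanishes on the transversal $\{i\in I(u):b_i=0\}$. So there is a single $T$ such that
$$tu\in\Psi(H,b)\quad\text{for all }u\in Z_\eta,\ t\ge T.\tag{4}$$
By Proposition 1(b), the set $W_\delta\setminus\Psi(H,b)$ is bounded for some $\delta$. Proposition 1(a) now gives upper semi-continuity.

(ii) This follows from (2) and Proposition 3.

(iii) If $Z=\emptyset$, both sides of (3) are $0$. If $Z\ne\emptyset$ and $\Psi(H,b)=\emptyset$, both are infinite. In the remaining case $d$ is finite and $1$-Lipschitz. The inequality "$\ge$" follows from (2).

For the reverse inequality, fix $\varepsilon>0$. Cover $Z$ by finitely many open balls of radius $\varepsilon$ with centres $v^1,\dots,v^N\in Z$. These balls cover some $Z_\eta$, and therefore
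$$\sup_{u\in Z_\eta}\frac{d(tu)}t\le\varepsilon+\max_{1\le l\le N}\frac{d(tv^l)}t .$$
Let $t\to\infty$, use (2), and let $\varepsilon\to0$.

(iv) If $\Psi(H,b)\neq\emptyset$, then $d(tu)\le d(0)+t$, so (2) is zero. If $\Psi(H,b)=\emptyset$, then (2) is zero for $Z=\emptyset$ and infinite otherwise.

The last assertion follows from the proof of (i) and from Proposition 2. □

We can now strengthen [9, Theorem 1]. In the converse part, boundedness is replaced by the absence of a radial half-line, and upper semi-continuity is replaced by a growth bound.

**Theorem 2.** *Let $H\in\mathcal H$ and $b\in R^P$. Suppose that $\Psi(H,b)$ contains no half-line $\{tu:t\ge T\}$ with $u\in S$. Then the following are equivalent:*

*(a) $H$ satisfies the $R_0$-condition;*

*(b) $\Psi$ is upper semi-continuous at $(H,b')$ for every $b'\in R^P$;*

*(c) there are $\theta\in[0,1)$ and $K,\delta>0$ such that $d(x)\le K(1+\|x\|)^\theta$ for all $x\in W^0_\delta$.*

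*The assumption holds if $\Psi(H,b)$ is bounded. It also holds, with no further condition on $H$, in each of the following cases:*

*(A) $b_i\ne0$ for all $i$ in one of the sets $\phi_j$;*

*(B) $b_i\ne0$ for all $i\in P$, the rows of $H$ outside $P$ are $x_1,\dots,x_n$, and each of them is the only row outside $P$ in some $\phi_j$.*

**Proof.** By (1), the assumption means that $E=\emptyset$. If (a) holds, then some $Z_\eta$ is empty, and Theorem 1(i) gives (b). Clearly (b) implies (c) with $\theta=0$. If (c) holds, then $E$ is dense in $Z$ by Propositions 2 and 3. Hence $Z=\emptyset$, which is (a).

In case (A), $b$ does not vanish on any transversal, so $E=\emptyset$. In case (B), a transversal on which $b$ vanishes contains all rows outside $P$. A point $u\in E$ would then satisfy $u_1=\dots=u_n=0$, which is impossible. □

Case (B) covers the classical and vertical problems with the constraints $x\ge0$ left unperturbed. When all rows are perturbed, we obtain a complete alternative at every $b$.

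**Theorem 3.** *Let $n\ge2$, $P=\{1,\dots,p\}$, $H\in\mathcal H$, $b\in R^p$ and $0\le\theta<1$.*

*(i) $\Psi$ is upper semi-continuous at $(H,b)$ if and only if $H$ satisfies the $R_0$-condition or $R^n\setminus\Psi(H,b)$ is bounded.*

*(ii) $\Psi$ is upper semi-continuous of order $\theta$ at $(H,b)$ if and only if $H$ satisfies the $R_0$-condition or $d(x)=o(\|x\|^\theta)$ as $\|x\|\to\infty$.*

*In both statements the second alternative forces $\Psi(H,0)=R^n$. Consequently, if $\Psi(H,0)\ne R^n$, and in particular if $H$ is a nonzero linear map, then each of the two continuity properties at any one $b$ is equivalent to the $R_0$-condition.*

**Proof.** The $R_0$-condition implies both properties by Theorem 1(i). So assume that $Z\ne\emptyset$.

Suppose that one of the two continuity properties holds. Then $Z_\eta=Z$ for some $\eta$, by Proposition 3. Since $R^P=R^p$, the set $Z_\eta$ contains every $u\in S$ with $\|H(u)-H(v)\|<\eta$ for some $v\in Z$. Thus $Z$ is both open and closed in the connected set $S$, and so $Z=S$.

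Suppose instead that one of the two second alternatives holds. Then $d(tu)=o(t)$ for all $u\in S$, and again $Z=S$, by Proposition 1(d).

It remains to prove the equivalences when $Z=S$. In this case (ii) is Theorem 1(ii). By Theorem 1(i), upper semi-continuity is equivalent to $E=S$. By (1) and (4), this is equivalent to the boundedness of $R^n\setminus\Psi(H,b)$.

Finally, a linear map with $H(x)\ge0$ for all $x$ is zero. □

**Example 1.** Let $n=p=2$, $m=1$, $\phi_1=P=\{1,2\}$, $\rho_1=\rho_2=2$ and $b=(0,1)$.

For $H(x)=(0,\|x\|^2)$ we have $\Psi(H,b)=\{\|x\|\ge1\}$. So upper semi-continuity holds at $(H,b)$ without the $R_0$-condition.

For $H(x)=(0,|x_1x_2|)$ we have $\Psi(H,b)=\{|x_1x_2|\ge1\}$. This set has an unbounded complement, while $d(x)\le\sqrt2/\|x\|$. So $\Psi$ is upper semi-continuous of order $0$ at $(H,b)$, but not in the usual sense.

We turn to the order $\theta=1$, where the regularity of $H$ becomes decisive. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,2]\to[0,\infty)$ that vanishes exactly at $0$. We consider four classes of maps $H\in\mathcal H$, each with a threshold condition.

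| Class | Requirement on $H$ | Threshold condition |
|---|---|---|
| $\mathcal H_{lin}$ | linear (all $\rho_i=1$) | $\tau\ge n$ |
| $\mathcal H_{an}$ | real analytic on $R^n\setminus\{0\}$ | $\tau\ge n$ |
| $\mathcal H_\infty$ | $C^\infty$ on $R^n\setminus\{0\}$ | $\tau\ge n+1$ |
| $\mathcal H_\omega$ | $\Vert H(u)-H(v)\Vert\le K\omega(\Vert u-v\Vert)$ on $S$ for some $K$ | $\liminf_{r\downarrow0}\omega(r)^{\tau-1}/r^{n-1}=0$ |

Concavity gives $\omega(r)\ge\omega(2)r/2$, so each class is contained in the next. For $\omega(r)=r^\alpha$ with $0<\alpha\le1$, the last condition reads $\alpha(\tau-1)>n-1$.

**Theorem 4.** *Let $n\ge2$ and $P=\{1,\dots,p\}$, and let $\mathcal R$ be one of these classes. Then the following are equivalent:*

*(a) the threshold condition of $\mathcal R$ holds;*

*(b) for every $H\in\mathcal R$, the set $\Psi(H,b)$ is finite (possibly empty) for almost every $b\in R^p$;*

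*(c) for every $H\in\mathcal R$, the set $\Psi(H,b)$ is bounded for some $b\in R^p$;*

*(d) a map $H\in\mathcal R$ satisfies the $R_0$-condition if and only if $\Psi$ is upper semi-continuous of order $1$ at $(H,b)$ for all $b\in R^p$.*

The main step of the proof is the following construction. We renumber the rows so that $J=\{1,\dots,\tau\}$ is a transversal of least cardinality. A subscript $J$ selects the coordinates in $J$, and $e_i$ denotes a coordinate vector.

**Proposition 4.** *Let $n\ge2$. Let $g$ map $R^{n-1}$ onto the unit sphere of $R^\tau$, with a constant value $g^\infty$ on $\{\|z\|\ge1\}$. Suppose that $g$ is $C^\infty$ (resp. $\alpha$-Hölder, $0<\alpha\le1$). Then there is $H\in\mathcal H_\infty$ (resp. $H\in\mathcal H_\omega$ with $\omega(r)=r^\alpha$) such that $Z=\{e_n,-e_n\}$ and, for every $b\in R^p$,*
$$\operatorname{dist}(\pm te_n,\Psi(H,b))=o(t)\quad\text{as }t\to\infty.$$

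**Proof.** Fix $k_0\ge2$. For $k\ge k_0$, let $B_k\subset R^{n-1}$ be the closed ball with centre $a^k=e_1/k$ and radius $r_k=1/(4k^2)$. These balls are pairwise disjoint, avoid $0$ and lie in the open unit ball. Uniformly for $y\in B_k$,
$$\|y\|^{-1/2}=\sqrt k+O(k^{-1/2}).\tag{5}$$
Put $s(y)=\exp(-\|y\|^{-1/2})$ and $s(0)=0$. Let $\Gamma(y)=g((y-a^k)/r_k)$ on $B_k$, and $\Gamma(y)=g^\infty$ outside these balls. Define $h:R^{n-1}\to R^\tau$ by
$$h_i(y)=s(y)^{\rho_i}\Gamma_i(y)=g^\infty_i\,s(y)^{\rho_i}+\sum_{k\ge k_0}s(y)^{\rho_i}\Big[g_i\Big(\frac{y-a^k}{r_k}\Big)-g_i^\infty\Big].\tag{6}$$

We first check the regularity of $h$. The function $s^{\rho_i}$ is $C^\infty$ on $R^{n-1}$. On the punctured unit ball, its derivatives of order $l$ are $O(\|y\|^{-3l/2}s(y)^{\rho_i})$. The $k$-th term of the series is supported in $B_k$.

If $g$ is $C^\infty$, then (5) and the product rule show that this term has $C^l$ norm $O(k^{2l}e^{-\rho_i\sqrt k})$ for each $l$. If $g$ is $\alpha$-Hölder, its $\alpha$-Hölder norm on $B_k$ is $O(k^2e^{-\rho_i\sqrt k})$. The same bound then holds on $R^{n-1}$, because the term vanishes on $\partial B_k$. All these bounds are summable in $k$. Hence $h$ is $C^\infty$ (resp. $\alpha$-Hölder).

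Write $x'=(x_1,\dots,x_{n-1})$. Set $H(0)=0$ and, for $x\ne0$,
$$H_i(x)=\|x\|^{\rho_i}h_i(x'/\|x\|)\quad(i\in J),\qquad H_i(x)=\|x\|^{\rho_i}\quad(i\notin J).$$
Then $H$ belongs to the required class. For $u\in S$ we have $I(u)\subset J$, and no proper subset of $J$ is a transversal. So $u\in Z$ if and only if $h(u')=0$. Since $\Gamma$ never vanishes, this means $u'=0$. Thus $Z=\{\pm e_n\}$.

Let $b\in R^p$. If $b_J=0$, then $\pm te_n\in\Psi(H,b)$ for all large $t$. Assume that $b_J\ne0$. By the intermediate value theorem, there is $\lambda>0$ for which $(\lambda^{-\rho_i}b_i)_{i\in J}$ is a unit vector. This vector equals $g(z)$ for some $z$ with $\|z\|\le1$. Fix a sign and put
$$y^k=a^k+r_kz,\qquad u^k=\Big(y^k,\pm\sqrt{1-\|y^k\|^2}\Big),\qquad t_k=\frac{\lambda}{s(y^k)}.$$
Then $u^k\to\pm e_n$. By (5), $t_k=\lambda\exp(\sqrt k+o(1))$, so $t_k\to\infty$ and $t_{k+1}/t_k\to1$. For $i\in J$, (6) gives
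$$H_i(t_ku^k)=\big(t_ks(y^k)\big)^{\rho_i}g_i(z)=b_i.$$
For $i\notin J$ we have $H_i(t_ku^k)=t_k^{\rho_i}>b_i$ when $k$ is large. Hence $t_ku^k\in\Psi(H,b)$ for large $k$.

Given a large $t$, let $k$ be the largest index with $t_k\le t$. Then $t<t_{k+1}$, and $k\to\infty$ as $t\to\infty$. Therefore
$$\frac{\operatorname{dist}(\pm te_n,\Psi(H,b))}t\le\Big(1-\frac{t_k}{t_{k+1}}\Big)+\|u^k\mp e_n\|\to0.\qquad\square$$

We also use two known results.

**(F1)** The structure $R_{an,\exp}$, generated by the restricted analytic functions and the exponential, is o-minimal [17]. If $f:R^n\to R^k$ is definable in it, then the set of $y$ with $f^{-1}(y)$ infinite is definable and has dimension at most $n-1$ [16, Chapter 4]. For $k\ge n$ this set therefore has Lebesgue measure zero.

**(F2)** For integers $1\le k<l$, there is a $(k/l)$-Hölder map of $[0,1]^k$ onto $[0,1]^l$. For $k=1$ this is the classical Peano–Hilbert curve. For $k\ge2$ it is [14, Theorem 1]; see also [1].

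**Proof of Theorem 4.** (a)⇒(b). The set $\Psi(H,b)$ is contained in the union of the fibres $H_L^{-1}(b_L)$ over all transversals $L$. Fix $L$ and put $k=|L|\ge\tau$. By Fubini's theorem, it suffices to show that almost every fibre of $H_L:R^n\to R^k$ is finite.

Let $H\in\mathcal H_{an}$ and $\tau\ge n$; this includes the linear case. Cover $S$ by finitely many closed cubes that avoid $0$. This shows that $H|_S$ is definable in $R_{an,\exp}$. So is $H$, since
$$H_i(x)=\exp(\rho_i\log\|x\|)\,H_i(x/\|x\|)\quad\text{for }x\neq0.$$
Now (F1) applies. (For polynomial data, generic finiteness of this kind is well known; see [7, 8].)

Next let $H\in\mathcal H_\omega$, and suppose that the threshold condition holds. The choice $\omega(r)=r$ covers $\mathcal H_\infty$. Fix an integer $N\geq2$. For $t,t'\in[1/N,N]$ and $u,v\in S$,
$$\|H(tu)-H(t'v)\|\le K_N\big(|t-t'|+\omega(\|u-v\|)\big)$$
with a constant $K_N$. For small $r$, cover $S$ by $O(r^{1-n})$ subsets of diameter at most $r$. Cover $[1/N,N]$ by $O(1/\omega(r))$ subintervals of length at most $\omega(r)$. The image under $H_L$ of each resulting piece of the shell $\{1/N\le\|x\|\le N\}$ has diameter $O(\omega(r))$. So the image of the shell has $k$-dimensional measure
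$$O\big(r^{1-n}\omega(r)^{k-1}\big)=O\big(r^{1-n}\omega(r)^{\tau-1}\big).$$
By (a), this measure is zero. Hence $H_L(R^n)$ is a null set, and almost every fibre is empty.

(b)⇒(c) is clear.

(c)⇒(d). If $H$ satisfies the $R_0$-condition, then $\kappa_1(H,b)=0$ for all $b$, by (3). Otherwise take $b$ with $\Psi(H,b)$ bounded. Then (3) gives $\kappa_1(H,b)\ge1$.

(d)⇒(a). Suppose that (a) fails. By Theorem 1(iii), it suffices to find $H\in\mathcal R$ such that $Z\ne\emptyset$ and $d(tu)=o(t)$ for all $u\in Z$ and all $b$. There are four cases.

*Case 1: $\tau<n$ and $\mathcal R=\mathcal H_{lin}$.* Associate with $x\in R^n$ the polynomial $f_x(\xi)=\sum_{l=1}^nx_l\xi^{l-1}$, and put $H_i(x)=f_x(i)$. The polynomial $\prod_{i=1}^\tau(\xi-i)$ has degree at most $n-1$. It vanishes on $J$ and is positive at each $i>\tau$. So $Z\ne\emptyset$.

Let $u\in Z$ and $b\in R^p$. Since $f_u\ne0$, we have $|I(u)|\le n-1$. By interpolation, there is $y$ with $H_i(y)=b_i$ for all $i\in I(u)$. The vector $H(y+tu)-b$ vanishes on the transversal $I(u)$, and its other coordinates are positive for large $t$. Thus $d(tu)\le\|y\|$ for large $t$.

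*Case 2: $\tau<n$ and $\mathcal R$ is one of the other classes.* Define $H\in\mathcal H_{an}$ by $H(0)=0$ and
$$H_i(x)=x_i\|x\|^{\rho_i-1}\quad(i\in J),\qquad H_i(x)=\|x\|^{\rho_i}\quad(i\notin J).$$
By the minimality of $J$, we have $Z=\{u\in S:u_J=0\}\ne\emptyset$. Given $u\in Z$ and $b$, for large $t$ put
$$v(t)=(t^{-\rho_1}b_1,\dots,t^{-\rho_\tau}b_\tau,0,\dots,0),\qquad u(t)=v(t)+\sqrt{1-\|v(t)\|^2}\,u\in S.$$
Then $H_J(tu(t))=b_J$, so $tu(t)\in\Psi(H,b)$ for large $t$. Since $u(t)\to u$, we obtain $d(tu)=o(t)$.

*Case 3: $\tau=n$.* Here $\mathcal R$ is $\mathcal H_\infty$ or $\mathcal H_\omega$. Choose a $C^\infty$ function $\beta:[0,\infty)\to[0,\pi]$ that equals $\pi$ near $0$ and equals $0$ on $[1,\infty)$. For $z\in R^{\tau-1}$ put
$$g^0(z)=\Big(\cos\beta(\|z\|),\ \sin\beta(\|z\|)\,\frac z{\|z\|}\Big),\qquad g^0(0)=-e_1.$$
For every $\tau\ge2$, this map is $C^\infty$, is constant for $\|z\|\ge1$, and maps $\{\|z\|\le1\}$ onto the unit sphere of $R^\tau$. Apply Proposition 4 with $g=g^0$.

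*Case 4: $\tau>n$.* Here $\mathcal R=\mathcal H_\omega$. Put $\alpha=(n-1)/(\tau-1)$. Since (a) fails, there is $c>0$ with $\omega(r)\ge cr^\alpha$ on $[0,2]$. So it suffices to find an $H$ that is $\alpha$-Hölder on $S$.

Take a closed cube $Q$ inside the open unit ball of $R^{n-1}$. By (F2), there is an $\alpha$-Hölder map $f^0$ of $Q$ onto $[-1,1]^{\tau-1}$. Let $\pi_Q$ be the metric projection onto $Q$. Let $\chi$ be a Lipschitz function that equals $1$ on $Q$ and equals $0$ for $\|z\|\ge1$. The map
$$f=\chi\cdot(f^0\circ\pi_Q):R^{n-1}\to R^{\tau-1}$$
is $\alpha$-Hölder and vanishes for $\|z\|\ge1$, and its image contains the closed unit ball. Apply Proposition 4 with $g=g^0\circ f$. □

**Remark 2.** The equivalence of (a) and (c) answers the question that precedes Theorem 3 in [9]. For merely continuous $H$ the answer is negative for every $n\ge2$, every choice of degrees and every family $\{\phi_j\}$, because the Hölder threshold fails for small $\alpha$. For the maps constructed above, $\Psi(H,b)$ is unbounded for all $b$. The converse part of [9, Theorem 1] therefore does not apply to them at any $b$, whereas Theorem 3 applies at every $b$. These maps also show that the restriction $\theta<1$ in Theorems 2 and 3 is sharp.

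**Remark 3.** Theorems 3, 4 and 6 of [9] concern linear maps. They assume $n\le m$ and, as printed, $\phi_i\cap\phi_j\ne\emptyset$. The proof of [9, Theorem 3] uses $m$ distinct vanishing coordinates, so pairwise disjoint sets appear to be intended. In that case $\tau=m$. Our Theorem 4 shows that, for $n\geq 2$, the exact condition for [9, Theorem 3] to hold for all matrices is $\tau\ge n$. Our Theorem 2 with $b=(1,\dots,1)$ shows that [9, Theorem 4] needs neither assumption. By [9, Theorem 5], the same is true of [9, Theorem 6].

**Remark 4.** The smooth counterexample also occurs in the classical problem $0\le x\perp F(x)+q\ge0$ with $n\ge2$. In Case 3, rotate $g^0$ so that its constant value is $\bar e=(1,\dots,1)/\sqrt n$. Put $F(x)=H_J(Ux)$, where $U$ is orthogonal and $U\bar e=e_n$.

If $k_0$ is large, all coordinates of $F$ are positive on $S$ outside two small caps around $\pm\bar e$. In particular they are positive on $S\cap\partial R^n_+$. So $\bar e$ is the only unit solution for $q=0$. For $q\ne0$, take the points $t_ku^k$ of Proposition 4 with $b_J=-q$ and the plus sign. For large $k$, the points $U^{-1}(t_ku^k)$ lie in $R^n_+$ and satisfy $F(x)+q=0$. Thus the solution set is unbounded for every $q$. By Theorem 1(iii) and the last estimate in the proof of Proposition 4, the solution map is upper semi-continuous of order one at $(F,q)$ for every $q$.
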